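# Stochastic Viability of Almost Invariant Closed Sets: the Sharp Modulus $\varepsilon\sqrt{\log(1/\varepsilon)}$ in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed subset $K$ of $\mathbf R^m$ is invariant under a stochastic differential equation with regular coefficients exactly when the diffusion is tangent to $K$ and the Stratonovich drift does not point outward. These first-order conditions express the invariance of $K$ under a deterministic control system, called the tychastic system. We determine what remains of this theorem when they hold only up to an error $\varepsilon$.

Assume that the Stratonovich drift, the diffusion and the derivative of the diffusion are bounded and Lipschitz. We prove that, for any closed $K$, the largest distance to $K$ reached in unit time by a solution starting in $K$ is $O\big(\varepsilon(m+\sqrt{m\log(1/\varepsilon)})\big)$ in every $L^q$, $q<\infty$. We then construct smooth equations, driven by one Brownian motion, for which the logarithm does occur although $K$ is a half-space. For small $\varepsilon$ and $3\le m\le\log(1/\varepsilon)$, the worst case is therefore of exact order $\varepsilon\sqrt{m\log(1/\varepsilon)}$. Under the same assumptions, this is also the sharp modulus of continuity of the solution of a Stratonovich equation with respect to its coefficients in the uniform norm.

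**Keywords:** stochastic viability, tychastic viability, support theorem, stability, Stratonovich drift, time reversal.

---

Set $X:=\mathbf R^m$ and let $W$ be an $n$-dimensional Brownian motion. We study the equation

$$d\xi\;=\;\gamma(\xi)dt+\sigma(\xi)dW(t)\;=\;\mathbf s(\xi)dt+\sigma(\xi)\circ dW(t) \tag{1}$$

where $\sigma^1,\dots,\sigma^n$ are the columns of $\sigma$ and $\mathbf s:=\gamma-\frac12\sum_i D\sigma^i\sigma^i$ is the Stratonovich drift. Its *tychastic system* is

$$x'(t)\;=\;\mathbf s(x(t))+\sigma(x(t))v(t),\qquad v(t)\in\mathbf R^n \tag{2}$$

For regular coefficients, (1) and (2) have the same closed invariant sets, by the Support Theorem of [16, Stroock & Varadhan] (see also [9, Doss]). In [3, Aubin & Doss], these sets are characterized by the first-order conditions

$$\forall\,x\in K,\ \forall\,p\in N_K(x),\qquad \sigma(x)^*p=0\quad\text{and}\quad\langle p,\mathbf s(x)\rangle\le0$$

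where $N_K(x)$ is the normal cone, and by second-order conditions involving a contingent curvature. The proofs were simplified and the hypotheses weakened in [8, Da Prato & Frankowska], where $\sigma$ is $C^{1,1}$, and then in [6, Buckdahn, Quincampoix, Rainer & Teichmann], [1, Abi Jaber, Bouchard & Illand] and [2, Abi Jaber & Tappe].

Aubin and Doss point out that the tychastic formulation lends itself to numerical verification. A computation, however, can only deliver the conditions up to a tolerance:

$$\forall\,x\in K,\ \forall\,p\in N_K(x),\qquad\begin{cases} i)& |\sigma(x)^*p|\;\le\;\varepsilon|p|\\ ii)& \langle p,\mathbf s(x)\rangle\;\le\;\varepsilon|p|\end{cases} \tag{3}$$

Under (3), a solution of (2) starting in $K$ stays within distance $O(\varepsilon)$ of $K$ as long as $t+\int_0^t|v|$ remains bounded. Brownian paths have infinite length, so this gives no bound for (1). Can the theorem be improved to an $O(\varepsilon)$ estimate for (1) as well?

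We shall show that it cannot when $m\ge3$, and we shall find the exact loss. Let $d_K$ be the distance to $K$. Let $\mathbf d_m(\varepsilon)$ be the supremum of $\mathbf E\sup_{t\le1}d_K(\xi(t))$ over all closed $K\subset\mathbf R^m$, all initial states in $K$, and all equations satisfying (3) and the normalized bounds of Definition 1.1 with $L=2$. Theorems 3.1 and 4.1 provide absolute constants $c,C,\varepsilon_0>0$ such that

$$c\,\varepsilon\sqrt{m\log(1/\varepsilon)}\;\le\;\mathbf d_m(\varepsilon)\;\le\;C\,\varepsilon\sqrt{m\log(1/\varepsilon)}\qquad\text{if }\varepsilon\le\varepsilon_0,\quad 3\le m\le\log(1/\varepsilon) \tag{4}$$

The upper bound requires no ellipticity, no bracket condition and no regularity of $K$. The lower bound is attained by a half-space with $n=1$, and it persists when any prescribed number of derivatives of the coefficients is bounded. Two questions are left open: whether the logarithm is needed in the plane, and the exact dependence on $m$ when $m>\log(1/\varepsilon)$.

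The invariance theorems quoted above concern the case $\varepsilon=0$, and we know of no earlier estimate under (3) for a general closed set. Quantitative results such as the stochastic Filippov theorem of [7, Da Prato & Frankowska] or the recent bounds of [5, Birrell] measure errors on the *Itô* coefficients. The Lipschitz estimates of rough path theory ([11, Friz & Victoir]) measure them in a norm stronger than $C^1$. Either way one needs an error bound on $D\sigma$. With $k$ bounded derivatives, interpolation turns an error $\varepsilon$ on $\sigma$ into an error $\varepsilon^{1-1/k}$ on $D\sigma$, that is, $\sqrt\varepsilon$ under our assumptions. Corollary 5.2 replaces this power by the optimal modulus.

The upper bound uses the forward-backward martingale decomposition of [15, Lyons & Zheng]. This device was applied to the displacement of symmetric diffusions in [17, Takeda], and to Stratonovich integrals of irregular forms along uniformly elliptic diffusions in [14, Lyons & Stoica]. A square root of a logarithm of similar origin governs the maximal speed of symmetric Markov chains on $\mathbf Z^d$ ([4, Barlow & Perkins]). Our process is not symmetric, and (3) deteriorates as it leaves $K$. We therefore add a drift that pulls it back to $K$. The main point is that, for any closed set, this drift can be chosen to compress volumes so little that time can still be reversed.

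**Outline —** The first section defines the tychastic defect of a closed set and regularizes its distance function. The second derives a pathwise inequality from the reversal of stochastic flows. The upper bound is proved in the third section and the lower bound in the fourth. The fifth applies both to epigraphs of approximate solutions of Hamilton-Jacobi systems and to perturbed Stratonovich equations. □

## 1 Tychastic Defect

### 1.1 Regular Systems

For a map $g$ on $X$, we denote by $\|g\|_k$ the largest of the essential suprema of $|g|,\|Dg\|,\dots,\|D^kg\|$. Derivatives are distributional and are measured in the Euclidean operator norm. Thus $\|g\|_2<\infty$ means that $g$ and $Dg$ are bounded and Lipschitz. We write $C_b^\infty$ for the bounded smooth maps all of whose derivatives are bounded.

**Definition 1.1** *Let $L\ge1$. The system $(\mathbf s,\sigma)$ is* $L$-regular *if*

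$$\|\mathbf s\|_1\le L\qquad\text{and}\qquad\sum_{i=1}^n\|\sigma^i\|_2^2\le L^2$$

In this case $\gamma$ is bounded and Lipschitz with constant $2L^2$, and $\sigma$ is bounded and Lipschitz with constant $L$ in the Hilbert-Schmidt norm. We work on the time interval $[0,1]$, to which any bounded interval reduces by scaling.

In Sections 1 to 3, $C$ denotes constants depending only on $L$ and on an exponent $q<\infty$. In particular they do not depend on $m$ or $n$.

**Lemma 1.2** *Let $(\mathbf s,\sigma)$ be $L$-regular and $q\ge2$. Let $\xi$ solve (1) with $\xi(0)=x$. Let $d\zeta=(\gamma(\zeta)+\beta(t))dt+\sigma(\zeta)dW$, where $\beta$ is bounded and progressively measurable and $\zeta(0)\in L^q$. Then*

$$\Big\|\sup_{t\le1}|\xi(t)-\zeta(t)|\Big\|_{L^q}\;\le\;C\,\Big\|\,|\zeta(0)-x|+\int_0^1|\beta(t)|dt\,\Big\|_{L^q}$$

**Proof —** Let $S(t):=\mathbf E\sup_{\tau\le t}|\xi(\tau)-\zeta(\tau)|^q$, and let $S_0$ be the $q$-th power of the norm on the right. The constants in the Burkholder-Davis-Gundy inequality do not depend on the dimension, so $S(t)\le CS_0+C\int_0^tS(\tau)d\tau$. We conclude by Gronwall's Lemma. □

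### 1.2 Defect of a Closed Set

Let $K\subset X$ be closed and nonempty. As in [3, Aubin & Doss], $N_K(x)$ is the polar of the contingent cone to $K$ at $x$. If $y\in K$ is a nearest point to some $x\in X$, then $x-y\in N_K(y)$. The proof of the upper bound uses only normals of this form.

**Definition 1.3** *The* tychastic defect *of $K$ under $(\mathbf s,\sigma)$ is the smallest $\varepsilon\ge0$ for which (3) holds.*

### 1.3 Regularized Distance

Fix $R>0$ and set

$$f:=\min(d_K,R),\qquad \bar d:=d_K\,\mathbf 1_{\{d_K<R\}}$$

Let $\rho_\delta$ be a standard nonnegative mollifier supported in the ball of radius $\delta$. We introduce

$$\varphi:=f*\rho_\delta,\qquad V:=\nabla\big(\tfrac13f^3\big)*\rho_\delta,\qquad w:=\bar d^{\,2}*\rho_\delta,\qquad e_\delta:=w-\langle V,\nabla\varphi\rangle$$

They all belong to $C_b^\infty$. Moreover $|\varphi-f|\le\delta$ and $0\le w\le R^2$. The drift pulling toward $K$ will be a multiple of $-V$.

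**Lemma 1.4** *Let $(\mathbf s,\sigma)$ be $L$-regular and let $K$ have defect at most $\varepsilon$. Then*

$$\begin{cases} i)& |\sigma^*\nabla\varphi|\ \text{ and }\ \langle\mathbf s,\nabla\varphi\rangle\ \text{ are at most }\ \varepsilon+L\delta+L\sqrt w\\ ii)& |V|\le w\quad\text{and}\quad\operatorname{div}V\le(m+1)\sqrt w\\ iii)& 0\le e_\delta\le2R^2,\ \text{ and }\ e_\delta\to0\ \text{ almost everywhere as }\delta\to0\end{cases}$$

**Proof —** The Lipschitz function $f$ is differentiable almost everywhere. Let $x$ be a point of differentiability. If $\bar d(x)=0$, then $x$ is a global extremum of $f$ and $\nabla f(x)=0$. Otherwise $\nabla f(x)=(x-y)/|x-y|\in N_K(y)$, where $y\in K$ is a nearest point to $x$. Comparing the coefficients at $x'$ and at $y$, we obtain in both cases

$$|x'-x|\le\delta\ \Longrightarrow\ \max\big(|\sigma(x')^*\nabla f(x)|,\ \langle\mathbf s(x'),\nabla f(x)\rangle\big)\;\le\;\varepsilon+L\delta+L\bar d(x)$$

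We integrate against $\rho_\delta(x'-x)dx$. Since $\bar d*\rho_\delta\le\sqrt w$, this gives i).

Set $F:=f^3/3$. Almost everywhere, $\nabla F=\bar d^{\,2}\nabla f$ and $|\nabla F|=\langle\nabla F,\nabla f\rangle=\bar d^{\,2}$. Hence $|V|\le w$. Together with $|\nabla\varphi|\le1$, this yields $0\le e_\delta\le2w$. The almost everywhere convergence of mollifications completes iii).

It remains to bound the divergence. Let $(e^j)$ be an orthonormal basis of $X$. We claim that, for every $x$ and every $h>0$,

$$\sum_{j=1}^m\big(F(x+he^j)+F(x-he^j)-2F(x)\big)\;\le\;(m+1)\bar d(x)h^2+O(h^3)$$

with a remainder that is uniform in $x$. If $d_K(x)\ge R$, this holds because $F$ is maximal at $x$. If $d_K(x)<R$ and $y$ is a nearest point, then $F\le\frac13|\cdot-y|^3$ with equality at $x$. The latter function has a globally Lipschitz Hessian and its Laplacian is $(m+1)|\cdot-y|$, which proves the claim.

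We convolve with $\rho_\delta$, divide by $h^2$ and let $h\to0$. This gives $\operatorname{div}V\le(m+1)\,\bar d*\rho_\delta\le(m+1)\sqrt w$. □

**Remark: The Tychastic Estimate —** Since $\sqrt w\le\varphi+2\delta$, we may apply Gronwall's Lemma to $\varphi(x(t))$ along a solution of (2) starting in $K$. Letting $\delta\to0$ and $R\to\infty$, we recover the classical estimate of Filippov type

$$d_K(x(t))\;\le\;\frac\varepsilon L\Big(\exp\Big(Lt+L\int_0^t|v(\tau)|d\tau\Big)-1\Big)$$

which is linear in the defect. □

## 2 Reversal of Stochastic Flows

Let $b,\sigma^1,\dots,\sigma^n$ be $C_b^\infty$ vector fields, and consider

$$d\zeta\;=\;b(\zeta)dt+\sigma(\zeta)\circ dW(t) \tag{5}$$

We need the following classical facts (see Section V.2 of [12, Ikeda & Watanabe] and Chapter 4 of [13, Kunita]).

**Theorem 2.1** *Equation (5) generates a flow $\Phi_t$ of smooth diffeomorphisms of $X$ with the following properties.*

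1. *Along $\zeta(t)=\Phi_t(\zeta(0))$, the Jacobian $J(t):=\det D\Phi_t(\zeta(0))$ is positive and*
$$\log J(t)=\int_0^t\operatorname{div}b(\zeta)d\tau+\sum_{i=1}^n\int_0^t\operatorname{div}\sigma^i(\zeta)\circ dW^i$$
2. *Let $\widehat W(t):=W(1-t)-W(1)$, and let $\widehat\Phi_t$ be the flow of $d\widehat\zeta=-b(\widehat\zeta)dt+\sigma(\widehat\zeta)\circ d\widehat W$. Almost surely, $\Phi_{1-t}=\widehat\Phi_t\circ\Phi_1$ for all $t\in[0,1]$.*

Fix $x\in X$. For $0<\varepsilon\le1$, we use the probability densities

$$\mu_\varepsilon(y):=c_m\,\varepsilon^{-m}\exp(-m|y-x|/\varepsilon)$$

where $c_m$ is a normalizing constant. If $\zeta(0)$ has density $\mu_\varepsilon$, then $m|\zeta(0)-x|/\varepsilon$ has the law of a sum of $m$ independent standard exponential variables. Consequently

$$\|\zeta(0)-x\|_{L^q}\le C\varepsilon \tag{6}$$

**Proposition 2.2** *Let $\zeta$ solve (5), with $\zeta(0)$ independent of $W$ and of density $\mu_\varepsilon$. Let $\varphi\in C_b^\infty$ and $\theta>0$. Set*

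$$A:=\int_0^1|\sigma^*\nabla\varphi|^2(\zeta(t))dt,\qquad H:=m\log(1/\varepsilon)+m|\zeta(1)-\zeta(0)|-\log J(1)$$

*There is a random variable $Z\ge0$, whose $L^q$ norm is bounded in terms of $q$ alone, such that almost surely*

$$\forall\,t\in[0,1],\qquad\varphi(\zeta(t))-\varphi(\zeta(0))-\int_0^t\langle b,\nabla\varphi\rangle(\zeta)d\tau\;\le\;\theta A+\frac{2H+Z}\theta \tag{7}$$

**Proof —** Define a measure $\mathbf Q$ equivalent to $\mathbf P$ by

$$\frac{d\mathbf Q}{d\mathbf P}:=\frac{\mu_1(\zeta(1))\,J(1)}{\mu_\varepsilon(\zeta(0))}$$

Since $\varepsilon\le1$, the triangle inequality gives $d\mathbf Q/d\mathbf P\ge e^{-H}$. For every nonnegative measurable $G$, the change of variables $y'=\Phi_1(y)$ yields

$$\mathbf E_{\mathbf Q}\,G(\zeta(1),W)=\mathbf E\int G(\Phi_1(y),W)\,\mu_1(\Phi_1(y))\det D\Phi_1(y)\,dy=\mathbf E\int G(y',W)\mu_1(y')dy'$$

Hence $\mathbf Q$ is a probability under which $W$, and thus $\widehat W$, is a Brownian motion independent of $\zeta(1)$. By Theorem 2.1, the process $\zeta(1-t)=\widehat\Phi_t(\zeta(1))$ is, under $\mathbf Q$, an adapted solution of the reversed equation.

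Set $\mathcal B\varphi:=\langle b,\nabla\varphi\rangle$ and $\mathcal S\varphi:=\frac12\sum_i\langle\sigma^i,\nabla\langle\sigma^i,\nabla\varphi\rangle\rangle$. Consider

$$\begin{cases} M(t):=\varphi(\zeta(t))-\varphi(\zeta(0))-\displaystyle\int_0^t(\mathcal S\varphi+\mathcal B\varphi)(\zeta)d\tau\\[2mm] \widehat M(t):=\varphi(\zeta(1-t))-\varphi(\zeta(1))-\displaystyle\int_{1-t}^1(\mathcal S\varphi-\mathcal B\varphi)(\zeta)d\tau\end{cases}$$

By Itô's formula, $M$ is a martingale under $\mathbf P$, and $\widehat M$ is a martingale under $\mathbf Q$ for the filtration generated by $\zeta(1)$ and $\widehat W$. Both have total quadratic variation $A$. The left-hand side of (7) is equal to

$$\tfrac12\big(M(t)-\widehat M(1)+\widehat M(1-t)\big)$$

because the terms $\mathcal S\varphi$ cancel. This is the Lyons-Zheng decomposition. Now set

$$Z_1:=\big(\theta\sup|M|-\tfrac12\theta^2A\big)^+,\qquad Z_2:=\big(\theta\sup|\widehat M|-\tfrac12\theta^2A\big)^+$$

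The left-hand side of (7) is then at most $\frac34\theta A+(\frac12Z_1+Z_2)/\theta$.

The maximal inequality for exponential supermartingales gives $\mathbf P(Z_1>u)\le2e^{-u}$ and $\mathbf Q(Z_2>u)\le2e^{-u}$ for $u\ge0$. Therefore

$$\mathbf E\,e^{Z_2/2-H}\;\le\;\mathbf E_{\mathbf Q}\,e^{Z_2/2}\;\le\;3$$

so that $Z_3:=(\frac12Z_2-H)^+$ satisfies $\mathbf P(Z_3>u)\le3e^{-u}$. Since $Z_2\le2H+2Z_3$, we may take $Z:=\frac12Z_1+2Z_3$. □

## 3 Almost Invariant Sets

**Theorem 3.1** *Let $(\mathbf s,\sigma)$ be an $L$-regular system on $\mathbf R^m$, and let $K$ be a nonempty closed subset with defect at most $\varepsilon$, where $0<\varepsilon<1$. For $1\le q<\infty$, every solution of (1) starting at a point $x\in K$ satisfies*

$$\Big\|\sup_{t\le1}d_K(\xi(t))\Big\|_{L^q}\;\le\;C\,\varepsilon\Big(m+\sqrt{m\log(1/\varepsilon)}\Big)$$

*where $C$ depends only on $L$ and $q$.*

**Proof —** We may assume that $q\ge2$. We may also assume that $\mathbf s$ and $\sigma$ belong to $C_b^\infty$. Indeed, mollification at scale $h$ preserves $L$-regularity and increases the defect by at most $Lh$. As $h\to0$, the Itô coefficients converge uniformly with a common Lipschitz constant, so the solutions converge in $L^q$ for the uniform norm on $[0,1]$.

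*1. The penalized process.* Set

$$N:=m+\sqrt{m\log(1/\varepsilon)},\qquad\theta:=16N/\varepsilon,\qquad\lambda:=16L^2\theta$$

Fix $R>0$ and $0<\delta\le\varepsilon/L$, and take $f,\varphi,V,w,e_\delta$ from Section 1.3. Let $\zeta$ solve (5) with

$$b:=\mathbf s-\lambda V$$

and with $\zeta(0)$ independent of $W$ and of density $\mu_\varepsilon$. We introduce

$$I:=\int_0^1w(\zeta(t))dt,\qquad E_\delta:=\int_0^1e_\delta(\zeta(t))dt$$

$$U:=2L^2+\sup_{t\le1}\Big|\int_0^t\sigma(\zeta)dW\Big|+\frac1m\sup_{t\le1}\Big|\sum_{i=1}^n\int_0^t\operatorname{div}\sigma^i(\zeta)dW^i\Big|$$

Regularity implies

$$|\operatorname{div}\mathbf s|\le mL,\qquad\sum_i|\langle\sigma^i,\nabla\operatorname{div}\sigma^i\rangle|\le mL^2,\qquad\sum_i(\operatorname{div}\sigma^i)^2\le m^2L^2$$

In particular $\|U\|_{L^q}\le C$. We write $\zeta$ and $\log J$ in Itô form and use Lemma 1.4 ii). For all $t\le1$, we obtain

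$$|\zeta(t)-\zeta(0)|\le\lambda I+U,\qquad-\log J(t)\le2m\lambda\sqrt I+mU \tag{8}$$

Hence the variable $H$ of Proposition 2.2 satisfies

$$H\;\le\;m\log(1/\varepsilon)+m\lambda I+2m\lambda\sqrt I+2mU \tag{9}$$

*2. Absorption.* By Lemma 1.4 i) and the choice of $\delta$,

$$A\le8\varepsilon^2+2L^2I,\qquad\int_0^t\langle\mathbf s,\nabla\varphi\rangle(\zeta)d\tau\le2\varepsilon+L\sqrt I$$

Recall that $\langle V,\nabla\varphi\rangle=w-e_\delta$. Inserting these facts and (9) into (7), we find for all $t\le1$

$$\begin{aligned}\varphi(\zeta(t))+\lambda\int_0^tw(\zeta)d\tau\;\le\;&\ \varphi(\zeta(0))+\lambda E_\delta+\Big(2L^2\theta+\frac{2m\lambda}\theta\Big)I+\Big(L+\frac{4m\lambda}\theta\Big)\sqrt I\\&+2\varepsilon+8\theta\varepsilon^2+\frac{2m\log(1/\varepsilon)+4mU+Z}\theta\end{aligned}$$

Since $2L^2\theta=\lambda/8$ and $\theta\ge16m$, the coefficient of $I$ is at most $\lambda/4$. Next,

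$$\Big(L+\frac{4m\lambda}\theta\Big)\sqrt I\;\le\;65mL^2\sqrt I\;\le\;\frac{\lambda I}4+\frac{(65mL^2)^2}\lambda\;\le\;\frac{\lambda I}4+17L^2N\varepsilon$$

The terms on the second line add up to at most $131N\varepsilon+\varepsilon(U+Z)$, because $m\log(1/\varepsilon)\le N^2$. Finally $\varphi(\zeta(0))\le|\zeta(0)-x|+\delta$, because $x\in K$. Therefore

$$\forall\,t\le1,\qquad\varphi(\zeta(t))+\lambda\int_0^tw(\zeta)d\tau\;\le\;\frac{\lambda I}2+B$$

where

$$B:=|\zeta(0)-x|+\delta+\lambda E_\delta+150L^2N\varepsilon+\varepsilon(U+Z)$$

Since $\varphi\ge0$ and $I$ is finite, the case $t=1$ bounds $\lambda I$ by $2B$. Returning to an arbitrary $t$, we conclude that

$$\lambda I\le2B\qquad\text{and}\qquad\sup_{t\le1}\varphi(\zeta(t))\le2B$$

*3. Comparison with $\xi$.* We apply Lemma 1.2 with $\beta:=-\lambda V(\zeta)$, for which $\int_0^1|\beta|\le\lambda I$. We also have $f(\xi)\le\varphi(\zeta)+\delta+|\xi-\zeta|$. Using (6), we infer that

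$$\Big\|\sup_{t\le1}f(\xi(t))\Big\|_{L^q}\;\le\;C\|B\|_{L^q}\;\le\;CN\varepsilon+C\lambda\|E_\delta\|_{L^q} \tag{10}$$

where $C$ depends neither on $\delta$ nor on $R$.

*4. Removal of the regularization.* For $u>0$, let $\Gamma_u$ be the event $\{U+|\zeta(0)-x|\le u\}$. Its complement has probability at most $C/u$, uniformly in $\delta$. We use (8) and the bound $I\le R^2$. On $\Gamma_u$, the state $\zeta(t)$ lies in the closed ball $B_u$ of center $x$ and radius $u+\lambda R^2$, and $J(t)\ge e^{-2m\lambda R-mu}$. A change of variables gives

$$\mathbf E\big[(e_\delta\mathbf 1_{B_u})(\zeta(t))\,J(t)\big]\;\le\;\sup\mu_\varepsilon\int_{B_u}e_\delta(y)dy$$

Consequently

$$\mathbf E\,E_\delta\;\le\;\frac{CR^2}u+e^{2m\lambda R+mu}\,\sup\mu_\varepsilon\int_{B_u}e_\delta(y)dy$$

By Lemma 1.4 iii), the last integral tends to $0$ with $\delta$. Since $u$ is arbitrary and $0\le E_\delta\le2R^2$, we deduce that $E_\delta\to0$ in $L^q$. We let $\delta\to0$ in (10), and then $R\to\infty$ by monotone convergence. □

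When the defect is zero, letting $\varepsilon\to0$ recovers the sufficiency of the first-order conditions for $C^{1,1}$ diffusions, due to [8, Da Prato & Frankowska].

## 4 An Almost Invariant Half-Space

**Theorem 4.1** *Let $k\ge2$ be an integer and set $\alpha:=1/(2k^2+9k+1)$. There are constants $c_k,\bar\varepsilon_k>0$ with the following property. Whenever $0<\varepsilon\le\bar\varepsilon_k$ and $3\le m\le\varepsilon^{-\alpha}$, there are two $C_b^\infty$ vector fields $\mathbf s,\sigma$ on $\mathbf R^m$ (so that $n=1$) for which:*

1. *$\|\mathbf s\|_k\le2$ and $\|\sigma\|_k\le2$;*
2. *the half-space $K:=\{z\le0\}$, where $z$ is the last coordinate, has defect at most $\varepsilon$;*
3. *the solution of (1) starting at the origin satisfies*
$$\mathbf E\,d_K(\xi(1))\;\ge\;\mathbf E\,z(1)\;\ge\;c_k\,\varepsilon\sqrt{m\log(1/\varepsilon)}$$

The idea is to let the state remember the noise over the last $1/\Lambda$ units of time. A normal diffusion of size $\varepsilon$ that reads this memory has an Itô correction of size $\varepsilon\sqrt\Lambda$. Coefficients with bounded derivatives cannot erase a memory at a large rate $\Lambda$, but they can overwrite it with signals of exponentially growing amplitude. Amplitudes may range over a power of $\varepsilon$, so each coordinate can be overwritten about $\log(1/\varepsilon)$ times. Using the coordinates in turn allows $\Lambda$ to be of order $m\log(1/\varepsilon)$.

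**Proof —** *1. The system.* Fix a smooth function $\chi:\mathbf R\to[0,1]$ equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Set

$$r:=m-2,\qquad\ell:=\alpha\log(1/\varepsilon),\qquad\Lambda:=r\ell,\qquad D:=e^\ell=\varepsilon^{-\alpha},\qquad\kappa:=D^{-(2k+6)}$$

We take $\bar\varepsilon_k$ small enough that $\ell\ge48$. The state is written $(a,y_1,\dots,y_r,z)$. The coordinate $a$ is a noisy clock and the $y_j$ are the memories. For $j=1,\dots,r$, we set

$$u_j:=ra-j,\qquad h_j:=\kappa^{-1}e^{-\ell u_j}y_j,\qquad g(a,y):=\sum_{j=1}^r\chi(u_j)\,e^{-h_j^2}$$

The fields $\mathbf s$ and $\sigma$ are those of the system

$$\begin{cases} i)& da\;=\;dt+\Lambda^{-1/2}\circ dW(t)\\ ii)& dy_j\;=\;\kappa\Lambda\,\chi(u_j)e^{\ell u_j}\,dt,\qquad j=1,\dots,r\\ iii)& dz\;=\;\dfrac\varepsilon7\,g(a,y)\circ dW(t)\end{cases} \tag{11}$$

At any point, at most seven indices satisfy $|u_j|\le3$. Hence $0\le g\le7$. The last component of $\mathbf s$ vanishes, so $K$ has defect at most $\varepsilon$.

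*2. Bounds on the coefficients.* Since $r\le D$ and $1\le\ell\le D$, we have $r\le\Lambda\le D^2$. On the support of $\chi(u_j)$, we have $e^{\pm\ell u_j}\le D^3$. The coefficient in (11)ii) and its derivatives up to order $k$ are therefore bounded by

$$C_k\,\kappa\Lambda^{k+1}D^3\;\le\;C_k/D$$

where $C_k$ denotes constants depending only on $k$.

To differentiate $g$, we observe that

$$\partial_au_j=r,\qquad\partial_ah_j=-\Lambda h_j,\qquad\partial_{y_j}h_j=\kappa^{-1}e^{-\ell u_j}$$

and that $e^{-h^2}$ times any polynomial in $h$ is bounded. Each differentiation thus costs at most a factor $C_k\max(\Lambda,\kappa^{-1}D^3)=C_kD^{2k+9}$. The derivatives of $\varepsilon\chi(u_j)e^{-h_j^2}$ up to order $k$ are then bounded by $C_k\varepsilon D^{k(2k+9)}=C_k/D$.

At each point at most seven indices contribute, and each term depends on at most two variables. These bounds therefore pass to operator norms with constants independent of $m$. Property 1 follows once $\bar\varepsilon_k$ is small enough. The same computation shows that the derivatives of all orders are bounded.

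*3. The memories.* Starting from the origin, we have $a(t)=t+W(t)/\sqrt\Lambda$ and

$$h_j(t)\;=\;\Lambda\int_0^t\chi(u_j(\tau))\,e^{-\Lambda(a(t)-a(\tau))}d\tau\;\le\;\bar h(t):=\Lambda\int_0^te^{-\Lambda(a(t)-a(\tau))}d\tau$$

The variable $\bar h(t)$ is an exponential functional of Brownian motion of the kind studied in [10, Dufresne]. We only need its mean:

$$\mathbf E\,\bar h(t)=\Lambda\int_0^te^{-\Lambda(t-\tau)/2}d\tau\le2$$

Fix $t\in[\frac14,\frac34]$ and consider the three events

$$|W(t)|\le\frac{\sqrt\Lambda}4,\qquad\sup_{t-1/\Lambda\le\tau\le t}|W(t)-W(\tau)|\le\frac2{\sqrt\Lambda},\qquad\bar h(t)\le8$$

Each fails with probability at most $1/4$, by the inequalities of Chebyshev (recall that $\Lambda\ge48$), Kolmogorov and Markov respectively. So all three hold with probability at least $1/4$.

Suppose that they do. The first gives $a(t)\in[0,1]$, so $|u_j(t)|\le1$ for some $j\in\{1,\dots,r\}$. For $\tau\in[t-1/\Lambda,t]$, the second gives $|a(t)-a(\tau)|\le3/\Lambda$. Hence $|u_j(\tau)|\le1+3/\ell\le2$ and $\chi(u_j(\tau))=1$ on this interval. It follows that $e^{-3}\le h_j(t)\le8$.

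Let $c_*>0$ be the minimum of $h^2e^{-h^2}$ on $[e^{-3},8]$. We have proved that

$$\forall\,t\in[\tfrac14,\tfrac34],\qquad\mathbf E\sum_{j=1}^r\chi(u_j(t))\,h_j(t)^2e^{-h_j(t)^2}\;\ge\;\frac{c_*}4 \tag{12}$$

*4. The normal displacement.* In Itô form, (11)iii) reads

$$dz=\frac\varepsilon7\,g\,dW+\frac\varepsilon{14\sqrt\Lambda}\,\partial_ag\,dt,\qquad\partial_ag=\sum_{j=1}^r\big(2\Lambda\chi(u_j)h_j^2+r\chi'(u_j)\big)e^{-h_j^2} \tag{13}$$

The terms containing $\Lambda$ in this sum are nonnegative at all times. The others add up to at least $-7r\sup|\chi'|$. By (12),

$$\mathbf E\,z(1)\;\ge\;\frac{\varepsilon\sqrt\Lambda}{14}\Big(\frac{c_*}4-\frac{7\sup|\chi'|}\ell\Big)\;\ge\;\frac{c_*}{112}\,\varepsilon\sqrt\Lambda$$

provided that $\bar\varepsilon_k$ is small enough. Since $\Lambda\ge\frac\alpha3\,m\log(1/\varepsilon)$, this is property 3. □

Theorems 3.1 and 4.1 together prove (4), since $\log(1/\varepsilon)\le\varepsilon^{-\alpha}$ for small $\varepsilon$.

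**Remark: The Role of the Dimension —** If $m$ is the integer part of $\varepsilon^{-\alpha}$, Theorem 4.1 gives a displacement of at least a constant times $\varepsilon^{1-\alpha/2}$. An estimate that is uniform in the dimension must therefore lose a power of $\varepsilon$, for any fixed number of bounded derivatives. □

The equation of Theorem 4.1 depends on $\varepsilon$. The modulus cannot be improved even if the constant is allowed to depend arbitrarily on a smooth equation.

**Corollary 4.2** *Let $\omega$ be a positive function such that $\omega(\varepsilon)=o\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)$ as $\varepsilon\to0$. There is a single equation (1) on $\mathbf R^3$, with $n=1$ and $C_b^\infty$ coefficients, with the following property. There are numbers $\varepsilon_k\to0$, half-spaces $K_k$ of defect at most $\varepsilon_k$ and solutions $\xi_k$ starting in $K_k$ such that*

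$$\mathbf E\sup_{t\le1}d_{K_k}(\xi_k(t))\;\ge\;k\,\omega(\varepsilon_k)\qquad\text{for all }k\ge2$$

**Proof —** For $k\ge2$, let $(\mathbf s_k,\sigma_k)$ be the system (11) with $m=3$ and $\varepsilon=\varepsilon_k\le\min(\bar\varepsilon_k,1/k)$, where $\varepsilon_k$ will be chosen below. These fields do not depend on $z$. Set

$$\mathbf s:=\sum_{k\ge2}\chi(z-7k)\,\mathbf s_k,\qquad\sigma:=\sum_{k\ge2}\chi(z-7k)\,\sigma_k,\qquad K_k:=\{z\le7k\}$$

The terms have disjoint supports. For each $j$, the norms $\|\mathbf s_k\|_j$ and $\|\sigma_k\|_j$ are finite, and are at most $2$ when $k\ge j$. So $\mathbf s$ and $\sigma$ belong to $C_b^\infty$. The defect of $K_k$ is at most $\varepsilon_k$.

Let $z_k$ be the last component of the solution of the $k$-th system starting at the origin, and set $z_k^*:=\sup_{t\le1}|z_k(t)|$. By (13), $\mathbf E(z_k^*)^2\le C\varepsilon_k^2\log(1/\varepsilon_k)$. Let $\xi_k$ start at $(0,0,7k)$. On the event $\{z_k^*<2\}$, its last component is $7k+z_k$. Hence

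$$\mathbf E\sup_{t\le1}d_{K_k}(\xi_k(t))\;\ge\;\mathbf E\,z_k(1)-\tfrac12\mathbf E(z_k^*)^2\;\ge\;c_k\varepsilon_k\sqrt{\log(1/\varepsilon_k)}-C\varepsilon_k^2\log(1/\varepsilon_k)$$

The right-hand side exceeds $k\,\omega(\varepsilon_k)$ when $\varepsilon_k$ is small enough. □

## 5 Almost Invariant Epigraphs and Perturbed Equations

In [3, Aubin & Doss], the functions with a stochastically invariant epigraph are described as solutions of a first-order Hamilton-Jacobi system. We now estimate what an approximate solution guarantees. We denote by $\partial_-\mathbf v(x)$ the set of $p$ such that $(p,-1)$ is normal to the epigraph $\mathcal Ep(\mathbf v)$ at $(x,\mathbf v(x))$. In this section, $0<\varepsilon<1$, $1\le q<\infty$, and $C$ again depends only on $L$ and $q$.

**Corollary 5.1** *Let $(\mathbf s,\sigma)$ be $L$-regular and let $\mathbf v:X\to\mathbf R$ be $L$-Lipschitz. Let $\mathbf l,\nu^1,\dots,\nu^n$ be real functions with $\|\mathbf l\|_1\le L$ and $\sum_i\|\nu^i\|_2^2\le L^2$. Assume that*

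$$\forall\,x\in X,\ \forall\,p\in\partial_-\mathbf v(x),\qquad\begin{cases} i)&|\sigma(x)^*p-\nu(x)|\;\le\;\varepsilon\\ ii)&\langle p,\mathbf s(x)\rangle+\mathbf l(x)\;\le\;\varepsilon\end{cases}$$

*Let $\xi$ solve (1) from a point $x$, and set $\eta(t):=\mathbf v(x)-\int_0^t\mathbf l(\xi)d\tau+\int_0^t\nu(\xi)\circ dW$. Then*

$$\Big\|\sup_{t\le1}\big(\mathbf v(\xi(t))-\eta(t)\big)^+\Big\|_{L^q}\;\le\;C\varepsilon\Big(m+\sqrt{m\log(1/\varepsilon)}\Big)$$

*For $L\ge2$, small $\varepsilon$ and $2\le m\le\log(1/\varepsilon)$, this order is attained with $\mathbf v=\mathbf l=0$.*

**Proof —** The pair $(\xi,\eta)$ solves a $2L$-regular system on $\mathbf R^{m+1}$, with drift $(\mathbf s,-\mathbf l)$ and diffusions $(\sigma^i,\nu^i)$. Since $\mathbf v$ is Lipschitz, every nonzero normal to its epigraph is a positive multiple of some $(p,-1)$ with $p$ a subgradient. So $\mathcal Ep(\mathbf v)$ has defect at most $\varepsilon$. Moreover,

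$$(\mathbf v(\xi)-\eta)^+\le\sqrt{1+L^2}\;d_{\mathcal Ep(\mathbf v)}(\xi,\eta)$$

and Theorem 3.1 applies.

For the last assertion, take the system (11) in dimension $m+1$, with $\xi:=(a,y)$ and $\nu:=-\varepsilon g/7$. Then $\mathbf v(\xi)-\eta=z$. □

**Corollary 5.2** *Let $(\mathbf s,\sigma)$ and $(\widetilde{\mathbf s},\widetilde\sigma)$ be $L$-regular systems on $\mathbf R^m$ such that $|\mathbf s-\widetilde{\mathbf s}|\le\varepsilon$ and $\|\sigma-\widetilde\sigma\|\le\varepsilon$ everywhere. Their solutions, with the same initial state and the same Brownian motion, satisfy*

$$\Big\|\sup_{t\le1}|\xi(t)-\widetilde\xi(t)|\Big\|_{L^q}\;\le\;C\varepsilon\Big(m+\sqrt{m\log(1/\varepsilon)}\Big)$$

*For $L\ge2$, small $\varepsilon$ and $3\le m\le\log(1/\varepsilon)$, this order is attained with $n=1$ and $\mathbf s=\widetilde{\mathbf s}$.*

**Proof —** The pair $(\xi,\widetilde\xi)$ solves a $2L$-regular system on $X\times X$. The normals to the diagonal are the vectors $(p,-p)$, so the diagonal has defect at most $\varepsilon$. The distance from the pair to the diagonal is $|\xi-\widetilde\xi|/\sqrt2$, and Theorem 3.1 applies.

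For the last assertion, compare (11) with the system obtained by replacing $g$ by $0$. The two solutions differ by $z$ in the last coordinate. □
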